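\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}
\title{A Deterministic Convergence Proof for Coded Robust Aggregation under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the convergence theorem of Li, Xiao and Skoglund for distributed learning based on coded robust aggregation (CRA-DL). Their proof treats the honest devices as a random sample and computes two moments of the honest average. We give a shorter proof that uses no probability. It rests on the observation that the error caused by leaving out the Byzantine devices obeys the same bound as the error of the aggregation rule. CRA-DL is therefore gradient descent with one deterministic error term, and a pairing of the data subsets bounds this term tightly enough to retain all the original constants. The theorems for fixed and decaying learning rates follow in their full parameter ranges. Both bounds hold for every run, however the Byzantine devices are chosen.
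\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} learning (DL) lets a server train a model with gradients computed by many devices. Some of the devices, called Byzantine, may return arbitrary vectors because of faults or tampering. Two families of defenses are relevant here.

The first family replaces averaging at the server by a robust rule, such as Krum \cite{krum}, the geometric median \cite{gm}, or the coordinate-wise median and trimmed mean \cite{yin}. In \cite{dong}, these are shown to be robust bounded aggregation (RBA) rules, whose error is at most a multiple of the spread of the honest messages. In \cite{resam}, a related class is studied, and its robustness coefficient is bounded from below in terms of the number of Byzantine devices. In \cite{allouah}, robust gradient descent is analyzed for heterogeneous data, and in \cite{gaucher} it is reduced to gradient descent with inexact gradients \cite{biased}.

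The second family stores the data redundantly, so that the server can decode the exact gradient \cite{draco}. Li, Xiao and Skoglund \cite{cra} combine the two ideas. Their method, CRA-DL, applies an RBA rule to the messages of stochastic gradient coding \cite{sgc}. Their main theorem bounds the average squared gradient norm for non-convex losses when the Byzantine devices are redrawn at random in every iteration. A related method, in which the server reshuffles the tasks in every iteration, is analyzed in \cite{lad}, also through moment bounds.

The proof in \cite{cra} is the only proof of that theorem known to us. It handles two errors by different means. The aggregation error is bounded by the diameter of the coded gradients. The sampling error of the honest average is handled by unbiasedness and a second-moment lemma, which is derived by a trace computation from the joint distribution of the device identities. The two are then combined through conditional expectations and Young's inequality with a tuned parameter. We show that the diameter alone suffices. Our contributions are the following:
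\begin{enumerate}
\item We prove Theorems~1 and~2 of \cite{cra}, with the same conditions and constants, from two short geometric lemmas and one descent step. Unbiasedness, the second-moment lemma and the tuned parameter are not needed.
\item The same proof gives the bounds for every run. It therefore also covers Byzantine sets that are fixed or chosen adaptively, for which the honest average can be biased.
\end{enumerate}

The argument relates to earlier work as follows:
\begin{enumerate}
\item The method and the statements are due to \cite{cra}, as are the cancellation of shared subsets in Lemma~\ref{lem:diam} and the treatment of the decaying learning rates.
\item The lower bound on the robustness constant in Lemma~\ref{lem:err} is the RBA version of the one in \cite{resam}, and we reprove it by the usual indistinguishability argument. That bound is an impossibility result. Here it is used to absorb the sampling error, at the price of a factor of two, which the pairing in Lemma~\ref{lem:diam} pays for. These are the two new steps.
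\item The inexact-gradient viewpoint is that of \cite{biased,allouah,gaucher}. In \cite{allouah,gaucher} the objective is the loss of the honest devices, so no sampling error arises. Here it is the loss on the whole dataset.
\end{enumerate}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:method} recalls CRA-DL. Section~\ref{sec:analysis} proves the theorems, and Section~\ref{sec:concl} concludes. The appendices prove the two lemmas. No cited result is used in any proof.

\section{Problem Model}\label{sec:model}
A server and $N\ge2$ devices seek to minimize
\begin{equation}
F(\x)=\sum_{k=1}^M f_k(\x),\qquad \x\in\mathbb{R}^D,
\end{equation}
where the differentiable function $f_k$ is the loss on the $k$-th subset of the training data. In iteration $t$, the devices split into a Byzantine set $\mathcal B^t$ of size $\alpha N$, with $0\le\alpha<1$, and an honest set $\mathcal H^t$. As in \cite{cra}, the server knows $\alpha$ but not the split, and the Byzantine messages are arbitrary.

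In \cite{cra}, the sets $\mathcal B^t$ are uniformly random and independent. We assume nothing about how they are chosen. A \emph{run} is the sequence of models produced by any one choice of the Byzantine sets and messages.

\section{The Analyzed Method: CRA-DL}\label{sec:method}
Device $i$ stores the subsets indexed by $S_i\subseteq\{1,\dots,M\}$, where $|S_i|=r$ and $|S_i\cap S_j|=r^2/M$ for $i\ne j$. Hence
\begin{equation}
|S_i\setminus S_j|=q\triangleq r-\frac{r^2}{M},\qquad i\neq j.
\end{equation}
Subset $k$ is stored on $d_k\ge1$ devices, and $d_{\min}\triangleq\min_k d_k$. At the current model $\x^t$, the coded gradient of device $i$ is
\begin{equation}
\g_i^t=\sum_{k\in S_i}\frac{1}{d_k}\nabla f_k(\x^t).
\end{equation}
This vector is defined for every device, honest or not, and the weights give
\begin{equation}\label{eq:sum}
\sum_{i=1}^N\g_i^t=\nabla F(\x^t).
\end{equation}
Each honest device sends its coded gradient. The server applies an RBA rule to the $N$ received messages, obtains $\hat\g^t$, and sets
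\begin{equation}
\x^{t+1}=\x^t-\gamma^t\hat\g^t,
\end{equation}
with learning rate $\gamma^t>0$. Since the server does not know the split, the guarantee of the rule applies whichever devices are honest.

\begin{definition}[RBA rules \cite{dong,cra}]
A map $A:(\mathbb R^D)^N\to\mathbb R^D$ is an RBA rule with constant $C_\alpha\ge0$ if, for all $\z_1,\dots,\z_N$ and every set $\mathcal H$ of $(1-\alpha)N$ indices,
\begin{equation}\label{eq:rba}
\|A(\z_1,\dots,\z_N)-\bar\z\|\le C_\alpha\max_{i\in\mathcal H}\|\z_i-\bar\z\|,
\end{equation}
where $\bar\z$ is the average of the $\z_i$ with $i\in\mathcal H$.
\end{definition}

\section{Performance Analysis}\label{sec:analysis}
We work under the three assumptions of \cite{cra}.

\begin{assumption}\label{as:smooth}
There is $L>0$ such that, for all $\x,\y$,
\[
F(\x)\le F(\y)+\langle\nabla F(\y),\x-\y\rangle+\frac L2\|\x-\y\|^2.
\]
\end{assumption}

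\begin{assumption}\label{as:het}
There is $\beta\ge0$ such that, for all $k$ and $\x$,
\[
\Big\|\nabla f_k(\x)-\frac1M\nabla F(\x)\Big\|\le\beta.
\]
\end{assumption}

\begin{assumption}\label{as:low}
There is $F^*$ such that $F(\x)\ge F^*$ for all $\x$.
\end{assumption}

Write
\[
G_t\triangleq\|\nabla F(\x^t)\|,\quad \zeta\triangleq M\beta,\quad
\Delta_t\triangleq\max_{1\le i,j\le N}\|\g_i^t-\g_j^t\|.
\]
The first lemma bounds the diameter $\Delta_t$. The second shows that the diameter controls the entire error of the update.

\begin{lemma}\label{lem:diam}
Under Assumption~\ref{as:het},
\begin{equation}
\Delta_t\le\frac{q}{d_{\min}M}\max\{2\zeta,\ \zeta+G_t\}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:diam}.
\end{proof}

\begin{lemma}\label{lem:err}
For every Byzantine set and all Byzantine messages,
\begin{equation}
\Big\|\hat\g^t-\frac1N\nabla F(\x^t)\Big\|\le2C_\alpha\Delta_t.
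\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:err}.
\end{proof}

We now state the main theorem with the constants of \cite{cra} unchanged.

\begin{theorem}[Fixed learning rates]\label{thm:fixed}
Let Assumptions~\ref{as:smooth}--\ref{as:low} hold, and let
\begin{equation}\label{eq:cond}
C_\alpha<\frac{d_{\min}M}{2\sqrt2\,Nq},
\end{equation}
which is no restriction if $q=0$. Let $\gamma^t=\lambda/\sqrt{T+1}$ with $\lambda>0$ and $T>(\lambda\rho_2/\rho_1)^2-1$. Then every run satisfies
\begin{align}\label{eq:main}
\frac1{T+1}\sum_{t=0}^TG_t^2
\le{}&\frac{F(\x^0)-F^*}{\lambda\sqrt{T+1}\,\rho_1-\lambda^2\rho_2}\nonumber\\
&+\frac{\sqrt{T+1}\,\rho_3+\lambda\rho_4}{\sqrt{T+1}\,\rho_1-\lambda\rho_2},
\end{align}
where, with $\phi_1\triangleq1-\alpha$ and $\phi_2\triangleq\frac{(1-\alpha)(N-N\alpha-1)}{N-1}$,
\begin{align*}
\rho_1&\triangleq\frac1N-\frac{2\sqrt2\,C_\alpha q}{d_{\min}M},\\
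\rho_2&\triangleq\frac{2(\phi_1-\phi_2)r^2L}{(1-\alpha)^2Nd_{\min}^2M^2}
+\frac{\phi_2L}{(1-\alpha)^2N^2}+\frac{8LC_\alpha^2q^2}{d_{\min}^2M^2},\\
\rho_3&\triangleq\frac{\sqrt2\,C_\alpha\beta^2Mq}{d_{\min}},\\
\rho_4&\triangleq\frac{2(\phi_1-\phi_2)r^2\beta^2L}{(1-\alpha)^2Nd_{\min}^2}
+\frac{8C_\alpha^2\beta^2Lq^2}{d_{\min}^2}.
\end{align*}
In particular, for random runs, \eqref{eq:main} holds with $\mathbb E[G_t^2]$ in place of $G_t^2$, which is Theorem~1 of \cite{cra}.
\end{theorem}

\begin{proof}
\emph{Constants.} Put $\kappa\triangleq2\sqrt2\,C_\alpha q/(d_{\min}M)$. We use only the relations
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho_1&=1/N-\kappa, &\quad \rho_2&\ge L(1/N^2+\kappa^2),\\
\rho_3&=\kappa\zeta^2/2, &\quad \rho_4&\ge L\kappa^2\zeta^2.
\end{aligned}
\end{equation}
Since $\phi_1\ge\phi_2$, only the bound on $\rho_2$ needs comment. As $d_{\min}M\le\sum_kd_k=Nr$, the first two terms of $\rho_2$ add up to at least
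\[
\frac{L\,[(\phi_1-\phi_2)+N\phi_2]}{(1-\alpha)^2N^3}=\frac L{N^2}.
\]
Condition \eqref{eq:cond} says that $\rho_1>0$.

\emph{Error.} Fix $t$, and write $G=G_t$ and $\e=\hat\g^t-\nabla F(\x^t)/N$. The two lemmas and $(\zeta+G)^2\le2(\zeta^2+G^2)$ give
\[
\|\e\|^2\le\kappa^2\max\{2\zeta^2,\ \zeta^2+G^2\}.
\]
Consequently,
\begin{equation}\label{eq:e}
\|\e\|^2\le\kappa^2(G^2+2\zeta^2),\qquad G\|\e\|\le\kappa\Big(G^2+\frac{\zeta^2}2\Big).
\end{equation}
The second bound holds because $(G^2+\zeta^2/2)^2$ exceeds $2\zeta^2G^2$ by $(G^2-\zeta^2/2)^2$ and exceeds $(\zeta^2+G^2)G^2$ by $\zeta^4/4$.

\emph{Descent.} Let $\gamma=\gamma^t>0$ be any learning rate with $\gamma\rho_2<\rho_1$. By \eqref{eq:rho}, $0<L\gamma/N\le N\gamma\rho_2<N\rho_1\le1$. Applying Assumption~\ref{as:smooth}, then the Cauchy--Schwarz inequality with \eqref{eq:e}, and then \eqref{eq:rho}, we obtain
\begin{align}
&F(\x^{t+1})-F(\x^t)\nonumber\\
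&\le-\frac\gamma NG^2-\gamma\Big(1-\frac{L\gamma}N\Big)\langle\nabla F(\x^t),\e\rangle\nonumber\\
&\qquad+\frac{L\gamma^2}2\Big(\frac{G^2}{N^2}+\|\e\|^2\Big)\nonumber\\
&\le-\frac\gamma NG^2+\gamma\kappa\Big(G^2+\frac{\zeta^2}2\Big)\nonumber\\
&\qquad+\frac{L\gamma^2}2\Big(\frac{G^2}{N^2}+\kappa^2G^2+2\kappa^2\zeta^2\Big)\nonumber\\
&\le-(\gamma\rho_1-\gamma^2\rho_2)G^2+\gamma\rho_3+\gamma^2\rho_4.\label{eq:step}
\end{align}
For $\gamma=\lambda/\sqrt{T+1}$, the condition on $T$ is exactly $\gamma\rho_2<\rho_1$. Sum \eqref{eq:step} over $t=0,\dots,T$, use $F(\x^{T+1})\ge F^*$, and divide by
\[
(T+1)(\gamma\rho_1-\gamma^2\rho_2)=\lambda\sqrt{T+1}\,\rho_1-\lambda^2\rho_2>0.
\]
This gives \eqref{eq:main}. A bound that holds for every run also holds in expectation.
\end{proof}

\begin{remark}
In \cite{cra}, $\phi_1$ and $\phi_2$ are the probabilities that one or two given devices are honest. They appear above only to match the original statement. The proof is equally valid with $\rho_2$ and $\rho_4$ replaced by their lower bounds in \eqref{eq:rho}, and the comparison of constants is then unnecessary.
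\end{remark}

\begin{remark}
The form of Lemma~\ref{lem:diam} matters. The diameter bound of \cite[Lemma~1]{cra}, combined with Lemma~\ref{lem:err}, would give only $\|\e\|\le2\kappa\sqrt{G^2+\zeta^2}$. This would replace $\rho_1$ by $1/N-2\kappa$ and halve the range \eqref{eq:cond}.
\end{remark}

The second theorem of \cite{cra} follows from the same inequality \eqref{eq:step}.

\begin{theorem}[Decaying learning rates]\label{thm:decay}
Let Assumptions~\ref{as:smooth}--\ref{as:low} and \eqref{eq:cond} hold. Let $0<\gamma^0<\rho_1/(2\rho_2)$, put $w\triangleq\gamma^0(\rho_1-\gamma^0\rho_2)$, and let
\begin{equation}\label{eq:lr}
\gamma^t=\frac{\rho_1-\sqrt{\rho_1^2-4\rho_2w/\sqrt{t+1}}}{2\rho_2}.
\end{equation}
Then every run satisfies, for all $T\ge0$,
\begin{align}\label{eq:decay}
\min_{0\le t\le T}G_t^2\le{}&\frac{F(\x^0)-F^*}{w\sqrt{T+1}}+\frac{\rho_3}{\rho_1-\gamma^0\rho_2}\nonumber\\
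&+\frac{(\gamma^0)^2\rho_4\,[2+\log(T+1)]}{w\sqrt{T+1}}.
\end{align}
For random runs, the same bound holds for $\min_{0\le t\le T}\mathbb E[G_t^2]$, which is Theorem~2 of \cite{cra}.
\end{theorem}

\begin{proof}
The rates \eqref{eq:lr} are positive, decrease from $\gamma^0$, and solve $\gamma^t(\rho_1-\gamma^t\rho_2)=w/\sqrt{t+1}$. Hence $\gamma^t\rho_2<\rho_1$ and $\gamma^t\le\gamma^0/\sqrt{t+1}$. Let $W\triangleq\sum_{t=0}^T(t+1)^{-1/2}\ge\sqrt{T+1}$. Summing \eqref{eq:step} gives
\begin{align*}
w\sum_{t=0}^T\frac{G_t^2}{\sqrt{t+1}}\le{}&F(\x^0)-F^*+\gamma^0\rho_3W\\
&+(\gamma^0)^2\rho_4\,[1+\log(T+1)].
\end{align*}
After division by $wW$, the right side is at most that of \eqref{eq:decay}, and the left side is an average of the $G_t^2$ with deterministic weights. This average is at least $\min_tG_t^2$, and its expectation is at least $\min_t\mathbb E[G_t^2]$.
\end{proof}

\section{Conclusions}\label{sec:concl}
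The convergence theorems of Li, Xiao and Skoglund were proved without probability and without loss in the constants. Because every RBA rule has $C_\alpha\ge\alpha$, the diameter of the coded gradients bounds the sampling error and the aggregation error at once, and one descent inequality then yields both theorems. It also follows that the guarantees of CRA-DL do not depend on the Byzantine devices being drawn at random.

\appendices
\section{Proof of Lemma~\ref{lem:diam}}\label{app:diam}
All gradients are taken at $\x^t$. For $i\ne j$, the shared subsets cancel in $\g_i^t-\g_j^t$. Pair the $q$ indices of $S_i\setminus S_j$ with the $q$ indices of $S_j\setminus S_i$ in any way. Name the members of a pair $k,l$ so that $\theta\triangleq d_k/d_l\le1$. Up to sign, the pair contributes
\[
\frac{\nabla f_k}{d_k}-\frac{\nabla f_l}{d_l}
=\frac1{d_k}\big[\theta(\nabla f_k-\nabla f_l)+(1-\theta)\nabla f_k\big].
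\]
The bracket is a convex combination of two vectors whose norms, by Assumption~\ref{as:het}, are at most $2\zeta/M$ and $(\zeta+G_t)/M$. Using $d_k\ge d_{\min}$ and summing over the $q$ pairs proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:err}}\label{app:err}
Let $\bar\g$ be the average of the honest coded gradients. All $N$ coded gradients lie within $\Delta_t$ of $\bar\g$. So \eqref{eq:rba} gives $\|\hat\g^t-\bar\g\|\le C_\alpha\Delta_t$, and \eqref{eq:sum} gives
\[
\Big\|\frac1N\nabla F(\x^t)-\bar\g\Big\|
=\frac1N\Big\|\sum_{j\in\mathcal B^t}(\g_j^t-\bar\g)\Big\|\le\alpha\Delta_t.
\]
It remains to show that $\alpha\le C_\alpha$ (cf.~\cite{resam}). Apply $A$ to $(1-\alpha)N$ zero vectors followed by $\alpha N$ copies of a unit vector $\mathbf u$. With $\mathcal H$ the first $(1-\alpha)N$ indices, \eqref{eq:rba} forces the output to be zero. With $\mathcal H$ the last $(1-\alpha)N$ indices, the average is $p\mathbf u$, where $p=\min\{1,\alpha/(1-\alpha)\}\ge\alpha$, and every input lies within distance $1$ of it. Then \eqref{eq:rba} gives $\alpha\le p\le C_\alpha$.\hfill$\square$

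\end{document}
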